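\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Legal}{\mathrm{Legal}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\nm}[1]{\mathit{#1}}

\title{On the architectures that admit small data structures\\ in symbolic model checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferrara, Liberatore and Schaerf showed, under a complexity assumption, that the data structures of Symbolic Model Checking cannot always have polynomial size. We determine which communication architectures cause this growth. We fix the formula and place a bounded number of Boolean variables at each vertex of a connected graph, taken from any class closed under connected subgraphs.

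The initial states that satisfy an LTL formula have OBDDs of linear size if the class has bounded tree-depth, and may need exponential size otherwise. For CTL, polynomial size is guaranteed exactly when the class has bounded vertex integrity. In particular, on trees of height two, a fixed CTL formula can require size $2^{n^{1-\varepsilon}}$ for $n$ variables. For the reachable states, the boundary is tree-depth under synchronous composition and vertex integrity under interleaving. These bounds are unconditional. Unless $\mathrm{NP}\subseteq\mathrm{P}/\poly$, no data structure with polynomial-time evaluation extends any of the boundaries. The constant in the linear bound for LTL is, in the worst case, a tower of exponentials in the tree-depth for synchronous systems, and has no primitive recursive bound for interleaved ones.
\end{abstract}

\section{Introduction}

Symbolic Model Checking \cite{McM,CGP} verifies a finite-state system by computing with sets of states, usually stored as ordered binary decision diagrams (OBDDs). The system is given as a synchronous or interleaved composition of processes that share variables, and the property as a formula of LTL or CTL. Two sets matter most: the reachable states, and the \emph{legal initial states}, those from which the formula is satisfied.

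The diagrams for these sets often become very large. Ferrara, Liberatore and Schaerf \cite{FLS} asked whether a better variable order or a better kind of diagram could prevent this. They showed that, under a complexity assumption, no efficiently evaluable data structure always stores the legal initial states in polynomial space. Their size theorem is stated for LTL and CTL alike, and their hardness results cover both compositions.

These results do not restrict the \emph{architecture} of the system, the graph that tells which parts communicate. Yet the architecture is usually known in advance, and is often simple: a line, a star, a hierarchy with a few levels. We ask the following question. \emph{On which architectures is the growth unavoidable, and does the answer depend on the logic, on the composition, or on the data structure?}

We answer it for fixed formulae, for systems with a bounded number of variables at each vertex, and for every class of connected graphs closed under connected subgraphs. The answer depends on the logic. For LTL, the legal initial states are guaranteed to have small OBDDs exactly when the tree-depth is bounded, and their size is then linear. For CTL, the stronger condition of bounded vertex integrity is necessary and sufficient. Thus, on a two-level hierarchy, every LTL formula gives linear size while some CTL formula gives almost exponential size. The answer also depends on the composition: the reachable states behave like LTL in synchronous systems and like CTL in interleaved ones.

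The answer does not depend on the data structure, provided that $\mathrm{NP}\not\subseteq\mathrm{P}/\poly$. On every class where OBDDs can be superpolynomial, so can any representation with polynomial-time evaluation.

Finally, we measure the constant hidden in the linear bound, and find a second difference between the compositions. At tree-depth $d$, it is a tower of exponentials of height about $d$ for synchronous systems. For interleaved systems, it is not bounded by any level below $\varepsilon_0$ of the fast-growing hierarchy.

\section{Preliminaries}

\subsection{Model Checking and Composition}

A \emph{process} is a triple $(V_i,I_i,\varrho_i)$, where $V_i$ is a nonempty set of Boolean variables, $I_i$ is a formula over $V_i$, and $\varrho_i$ is a formula over $V_i$ and its next-state copy $V_i'$. A \emph{system} $M$ is a finite set of processes together with a kind of composition. Its states are the assignments to $V=\bigcup_i V_i$, and we always write $n=|V|$. A state is \emph{initial} if it satisfies $I=\bigwedge_i I_i$. The transition relations of the \emph{synchronous} and of the \emph{interleaved} composition are, respectively,
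\[
\bigwedge_i \varrho_i
\qquad\text{and}\qquad
\bigvee_i\Big(\varrho_i\wedge\bigwedge_{x\in V\setminus V_i}(x\leftrightarrow x')\Big).
\]

A \emph{run} is an infinite path of transitions. We use the standard semantics of LTL and CTL \cite{CGP}; the \emph{atoms} of a formula are variables of the system. For an LTL formula $\varphi$, let $\Legal(M,\varphi)$ be the set of initial states from which some run satisfies $\varphi$. For a CTL formula, it is the set of initial states that satisfy $\varphi$. Let $\Reach(M)$ be the set of states reachable from an initial state in finitely many steps.

Three kinds of sets and two compositions give six \emph{cases}, which we divide into two groups.
\begin{description}
\item[Group A:] LTL with either composition; synchronous reachability.
\item[Group B:] CTL with either composition; interleaved reachability.
\end{description}
Once a case is fixed, \emph{the set of $M$} means $\Legal(M,\varphi)$ or $\Reach(M)$ accordingly. In the reachability cases, all mentions of $\varphi$ are to be ignored.

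\subsection{Architectures}

\begin{definition}
Let $G$ be a connected graph, whose vertices we call \emph{sites}. A \emph{$b$-system on $G$} is a system whose variables are partitioned among the sites, so that each site owns between $1$ and $b$ variables, and the sites owning the variables of any one process form a clique. An \emph{architecture class} is a class of finite connected graphs of unbounded size that is closed under connected subgraphs.
\end{definition}

We keep $b$ and $\varphi$ fixed while the system grows. Some restriction of this kind is needed, since otherwise a whole system can be hidden in one site, or in the formula as in \cite{FLS}.

An \emph{elimination tree} of $G$ is a rooted tree on the sites in which every edge of $G$ joins a site to one of its ancestors. The \emph{tree-depth} of $G$ is the least number of levels of such a tree. Every depth-first search tree is an elimination tree, and a graph of tree-depth $d$ has no path with $2^d$ vertices \cite{NO}.

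The \emph{vertex integrity} of $G$ is the minimum, over all sets $Y$ of sites, of $|Y|$ plus the size of the largest component of $G-Y$. Arranging $Y$ in a chain, and hanging each component from its end as another chain, gives an elimination tree. Hence tree-depth is at most vertex integrity. Stars have vertex integrity at most $2$. Trees of height at most two have tree-depth at most $3$ and unbounded vertex integrity.

\subsection{Data Structures and Complexity}

We identify a set of states with its characteristic function. A \emph{subfunction} is obtained by fixing some variables. Besides OBDDs, we consider DNNFs: circuits in negation normal form in which the inputs of each conjunction use disjoint sets of variables. Ordered and free BDDs translate into DNNFs of linear size, and fixing variables does not enlarge any of these structures \cite{DM}.

A \emph{balanced rectangle} over $m$ variables is a set $R_1\times R_2$, where $R_1$ and $R_2$ are sets of assignments to the two parts of a partition of the variables, each part having size at least $m/3$. A set with a DNNF of size $s$ is a union of $O(s)$ balanced rectangles, possibly over different partitions \cite{BCMS}.

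As in \cite{FLS}, we also consider arbitrary methods of representing sets of states by strings. The \emph{evaluation problem} of a method asks whether a given state belongs to the set described by a given string. We write $\Sigma^p_0=\mathrm{P}$. Each of the inclusions $\mathrm{NP}\subseteq\mathrm{P}/\poly$ and $\mathrm{PSPACE}\subseteq\Sigma^p_i/\poly$ would collapse the polynomial hierarchy \cite{KL,Yap}.

Let $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$. We write $F_\alpha$ for the fast-growing functions and $\mathbf{F}_\alpha$ for the corresponding complexity classes, which form a strict hierarchy \cite{Sch}. The function $F_\omega$ eventually exceeds every primitive recursive function.

\section{Results}

The following table gives the worst-case size of the smallest OBDD, over all variable orders, for every architecture class. The upper bounds hold for all fixed $b$ and $\varphi$. The lower bounds hold for infinitely many $n$, with $b$ and $\varphi$ chosen according to the class and to the arbitrary constants $c\geq 1$ and $\varepsilon>0$.

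\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
 & bounded & bounded tree-depth, & unbounded\\
 & vertex integrity & unbounded integrity & tree-depth\\ \hline
Group A & $O(n)$ & $O(n)$ & $2^{\Theta(n)}$\\ \hline
Group B & at most $n^{O(1)}$ & at most $2^{o(n)}$ & $2^{\Theta(n)}$\\
 & at least $\Omega(n^c)$ & at least $2^{n^{1-\varepsilon}}$ &
\end{tabular}
\end{center}

We proceed in four steps.
\begin{enumerate}
\item Section~\ref{upper} proves the upper bounds. The sets of Group A can count equal subsystems only up to a constant threshold.
\item Section~\ref{express} shows that the sets of Group B can compare such counts exactly. Counts can then serve as addresses, and a shallow tree becomes a general memory.
\item Section~\ref{lower} derives the lower bounds, first for OBDDs and DNNFs, and then for arbitrary data structures.
\item Section~\ref{constant} studies the constant in the linear bound.
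\end{enumerate}

\subsection{Architectures with Small BDDs}\label{upper}

Fix $b$, $d$ and $\varphi$. Let $M$ be a $b$-system on a graph with a given elimination tree of at most $d$ levels, and number the variables of each site. The sites of a process form a clique, so they lie on one branch. We assign the process to the deepest of them. Along a branch, a variable is identified by the level of its site and its number. A process is therefore described by a set of such pairs and by the truth tables of its two formulae.

For a state $s$, let $T(M,s)$ be the elimination tree in which the label of each site records:
\begin{itemize}
\item[-] the number of its variables and their values in $s$;
\item[-] which of these variables is which atom of $\varphi$, if any;
\item[-] the set of descriptions of the processes assigned to it.
\end{itemize}
The number $\lambda$ of possible labels depends only on $b$, $d$ and $\varphi$. For fixed $b$ and $\varphi$, it is at most triply exponential in $O(d)$. All trees in this subsection have these labels and at most $d$ levels.

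A \emph{homomorphism} of trees preserves the root, the parent relation and the labels. An \emph{embedding} is an injective homomorphism. A homomorphism from $T(N,u)$ to $T(M,s)$ induces a map $h$ on variables. This map fixes the atoms, satisfies $u=s\circ h$, and turns every process of $N$ into a process of $M$.

For $t\in\{1,2,\dots,\infty\}$, define $A\equiv_t B$ recursively as follows: the roots have the same label and, for each class of $\equiv_t$, the numbers of child subtrees in that class are equal or both at least $t$. Thus $\equiv_\infty$ is isomorphism. For finite $t$, the number $c_j$ of classes of trees with at most $j$ levels satisfies
\begin{equation}\label{classes}
c_1\leq\lambda,\qquad c_{j+1}\leq\lambda\,(t+1)^{c_j}.
\end{equation}
We use three facts, each proved by induction on the number of levels.
\begin{description}
\item[(F1)] If $A\equiv_t B$, there is a homomorphism from $A$ to $B$. Indeed, each child subtree of $A$ can be sent to an equivalent one of $B$.
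\item[(F2)] If $A\equiv_t B$, every tree with at most $t$ nodes that embeds in $A$ embeds in $B$. Indeed, it uses fewer than $t$ child subtrees of $A$, and these can be matched with distinct equivalent ones of $B$.
\item[(F3)] Embedding is a well-quasi-order: in every set of trees there are finitely many members, one of which embeds in any given member. The inductive step is Higman's lemma \cite{Hig}; see also \cite{Ding}.
\end{description}

Call a set of states of $M$ \emph{$t$-invariant} if the membership of $s$ depends only on the $\equiv_t$-class of $T(M,s)$.

\begin{lemma}\label{sync}
If $M$ is synchronous and $\varphi$ is in LTL, then $\Legal(M,\varphi)$ and $\Reach(M)$ are $1$-invariant.
\end{lemma}

\begin{proof}
Let $T(M,u)\equiv_1T(M,s)$, and let $h$ be the map on variables given by (F1). Since $h$ sends processes to processes, if a state $r$ satisfies all the $I_i$ then so does $r\circ h$. Likewise, if $(r,r')$ satisfies all the $\varrho_i$ then so does $(r\circ h,r'\circ h)$. Hence $r\mapsto r\circ h$ preserves initial states, transitions and the values of the atoms, and it sends $s$ to $u$. So if $s$ is legal or reachable, then so is $u$. The converse is symmetric.
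\end{proof}

This argument fails under interleaving, because two copies of a process cannot move at once. There we let the additional copies stand still.

\begin{lemma}\label{inter}
For $\varphi$ in LTL there is a finite $t$, depending only on $b$, $d$ and $\varphi$, such that $\Legal(M,\varphi)$ is $t$-invariant for every interleaved $M$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the set of all trees $T(N,u)$ such that $N$ is an interleaved $b$-system and some run of $N$ from $u$ satisfies $\varphi$. Suppose that $T(N,u)\in\mathcal U$ embeds in $T(M,s)$. Then $M$ can copy that run from $s$, step by step, using the images of the processes of $N$. The variables outside the image never change, and the atoms take the same values in both runs.

Choose finitely many members of $\mathcal U$ as in (F3), and let $t\geq1$ bound their sizes. By the above, $s$ has a run satisfying $\varphi$ if and only if one of them embeds in $T(M,s)$. By (F2), this condition is $t$-invariant. Being initial is $t$-invariant by (F1), as in Lemma~\ref{sync}.
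\end{proof}

\begin{theorem}\label{thupper}
Fix $b$, $\varphi$ and an architecture class $\C$. The set of every $b$-system on a graph of $\C$ has an OBDD of size
\begin{enumerate}
\item $O(n)$, in the cases of Group A, if $\C$ has bounded tree-depth;
\item $n^{O(1)}$, in all six cases, if $\C$ has bounded vertex integrity;
\item $2^{o(n)}$, in all six cases, if $\C$ has bounded tree-depth.
\end{enumerate}
\end{theorem}

\begin{proof}
Order the variables site by site, along a preorder traversal of the elimination tree. Let $S$ be $t$-invariant. Consider an assignment to a proper prefix of the order, and let $v$ own the next variable. The \emph{summary} of this assignment consists of:
\begin{itemize}
\item[-] the values already assigned at $v$ and at its ancestors;
\item[-] for each proper ancestor of $v$ and each class of $\equiv_t$, the number of its completely assigned child subtrees in that class, capped at $t$.
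\end{itemize}
Take two assignments to the prefix with the same summary, and extend them in the same way. The two subtrees at $v$ are then equal. By induction up the branch, the two subtrees at each ancestor are $\equiv_t$-equivalent. So the summary determines the subfunction of $S$. If each prefix has at most $w$ summaries, the reduced OBDD has at most $nw+2$ nodes.

(1) Lemmas~\ref{sync} and~\ref{inter} give a finite $t$, and then
\begin{equation}\label{width}
w\leq 2^{bd}(t+1)^{d\,c_d}.
\end{equation}

For the other two claims we take $t=\infty$. An isomorphism between $T(M,u)$ and $T(M,s)$ induces an automorphism of $M$ that fixes the atoms. Hence the sets of all six cases are $\infty$-invariant.

(2) Use the elimination tree made of a bounded chain with bounded chains hanging from its end. Only one site has several children, and their subtrees fall into a constant number of isomorphism classes. So $w\leq(n+1)^{O(1)}$.

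(3) A summary consists of at most $bd$ bits and at most $d$ isomorphism types of forests with at most $n$ nodes. Let $A_j(z)=\sum_T z^{|T|}$, where $T$ ranges over the isomorphism types of trees with at most $j$ levels. The corresponding series for forests is $B_j(z)=\prod_T(1-z^{|T|})^{-1}$. We have $A_1(z)=\lambda z$ and $A_{j+1}(z)=\lambda zB_j(z)$. For $0<z<1$, the product $B_j(z)$ converges whenever $A_j(z)$ does, so all these series converge. There are thus at most $B_d(z)z^{-n}$ forests with at most $n$ nodes. Since $z$ can be arbitrarily close to $1$, we get $w=2^{o(n)}$.
\end{proof}

\subsection{Architectures that Express Hard Languages}\label{express}

We first identify the graphs that a large class must contain. The \emph{star of stars} $S_\ell(m,k)$ is the tree consisting of a root and $m$ paths of $\ell\geq1$ edges from it, each ending in a \emph{hub} with $k$ leaves as children.

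\begin{lemma}\label{structure}
Let $\C$ be an architecture class.
\begin{enumerate}
\item If its tree-depth is unbounded, $\C$ contains all paths.
\item If its tree-depth is bounded, $\C$ contains all stars.
\item If its tree-depth is bounded and its vertex integrity is not, there is an $\ell$ such that $\C$ contains all the $S_\ell(m,k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case the depth-first search trees have unbounded height, and their branches are paths. Otherwise they have at most $D$ levels, for a constant $D$. As their size is unbounded, so is their degree, which proves the second claim.

For the third, let $m\geq2$ and take a depth-first search tree of $G\in\C$. Call a site \emph{heavy} if it has at least $m$ children. Let $Y$ consist of the root, the heavy sites and their ancestors. Each component of $G-Y$ is a subtree without heavy sites, so it has at most $m^D$ sites. Since the vertex integrity is unbounded, we can choose $G$ with $|Y|>(mD)^D$. Then some $r\in Y$ has at least $mD$ children in $Y$. The subtree of each such child contains a heavy site, at distance at most $D$ from $r$. For $m$ of the children this distance has the same value $\ell$, so $G$ contains $S_\ell(m,m)$. One value of $\ell$ occurs for infinitely many $m$, and closure under connected subgraphs gives the claim.
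\end{proof}

We program these trees by means of an intermediate machine.

\begin{definition}
A \emph{walker} works on a rooted tree whose nodes are labelled by bit strings of a fixed length; the zero string is \emph{blank}. It has a finite set $Q$ of control states, including $q_0$ and $q_f$, and a set $Z(q)$ of labels for each $q\in Q$. It also has a finite set of instructions
\[
(q,\sigma,\tau,\nm{dir},q',\sigma',\tau'),\qquad q\neq q_f,\quad \nm{dir}\in\{\nm{up},\nm{down}\}.
\]
Such an instruction applies in state $q$ at a node labelled $\sigma$. The walker moves to a node labelled $\tau$, which is the parent or any child according to $\nm{dir}$. The two labels become $\sigma'$ and $\tau'$, and the state becomes $q'$. However, the walker is \emph{blocked}, and cannot move, if some child of its node has a label in $Z(q)$. It is \emph{plain} if all the sets $Z(q)$ are empty.

The walker starts at the root in state $q_0$. It \emph{accepts} a labelling if it can arrive at the root in state $q_f$. It \emph{erases} the labelling if it can do so with all labels blank.
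\end{definition}

The sets $Z(q)$ let a walker \emph{test} that no child has a label of a given kind. A plain walker has no such tests. In the programs below, a wrong nondeterministic choice simply leads to a computation that fails. A node with children can be reread or relabelled by stepping down and back.

\begin{lemma}\label{simulation}
Let $W$ be a walker. In each situation below there are $b$ and $\varphi$ such that every tree $T$ of the stated kind, with at least one edge, carries a $b$-system whose set has the following subfunction: the labellings accepted by $W$ in the LTL and CTL cases, and the labellings erased by $W$ in the reachability cases.
\begin{enumerate}
\item[(a)] $W$ is plain, $T$ is arbitrary, and the case is any interleaved one.
\item[(b)] $W$ is arbitrary, $T$ has height at most a fixed $h$, and the case is either CTL one.
\item[(c)] $W$ is plain, $T$ is a path rooted at an end, and the case is any synchronous one.
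\end{enumerate}
\end{lemma}

\begin{proof}
Each site stores its label and a constant number of auxiliary bits, and each edge carries one process. The subfunction is obtained by fixing the auxiliary bits so that they describe the walker at the root in state $q_0$. The formulae mention only variables of the root. Unless stated otherwise, all states are initial.

\medskip\noindent\emph{(a).} Each site has a \emph{slot}, which is empty or holds a control state. The process of an edge either executes an instruction across that edge, emptying one slot and filling the other, or changes nothing. Let $\nm{acc}$ say that the slot of the root holds $q_f$. Acceptance is then expressed by $F\,\nm{acc}$ and by $EF\,\nm{acc}$.

For reachability, exchange current and next variables in every $\varrho_i$; this reverses the transition relation. Let $I$ say that all labels are blank and that the walker is at the root in state $q_f$. This is a conjunction of conditions on single sites. A starting configuration is now reachable exactly when $W$ erases its labelling.

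\medskip\noindent\emph{(b), interleaved.} The first system of part (a) ignores blocking, and we let the formula detect it. Add the slot values $!_1,\dots,!_h$. The process of the edge from a parent $u$ to a child $v$ gets three more moves:
\begin{itemize}
\item[-] if $u$ holds $q\in Q$ and the label of $v$ is in $Z(q)$, replace $q$ by $!_1$;
\item[-] if $v$ holds $!_j$ with $j<h$, empty its slot and put $!_{j+1}$ in that of $u$;
\item[-] if $u$ is the root and holds $!_j$ with $j<h$, replace it by $!_{j+1}$.
\end{itemize}
Let $\nm{alarm}$ say that the root holds $!_h$, and consider a state that encodes a configuration of $W$. If $W$ is blocked, its node is at distance at most $h-1$ from the root, so $\nm{alarm}$ can be reached in exactly $h$ steps. Conversely, reaching $\nm{alarm}$ in $h$ steps requires the first step to create $!_1$, so $W$ is blocked. Once $!_1$ is created, no control state ever reappears. Therefore acceptance is expressed by
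\[
E\big[\,\neg(EX)^h\nm{alarm}\ \ U\ \ \nm{acc}\,\big].
\]

\medskip\noindent\emph{(b), synchronous.} Here blocking is easy to enforce, since every process can veto a step. The difficulty is to make exactly one child receive the walker.

Each site stores a \emph{mark} in $\{0,1,2\}$ and a copy of a \emph{mode}. The \emph{working} modes are $\nm{start}$ and the instructions of $W$. The control state of $\nm{start}$ is $q_0$, and that of an instruction is its target $q'$. The other modes are $\nm{split}$, $\nm{probe}_1$, $\nm{probe}_2$ and $\nm{stop}$. At the beginning all modes are $\nm{start}$, the root has mark $1$, and the other marks are $0$.

Each edge requires the new modes of its two sites to agree, so all sites enter the same mode. No step enters $\nm{start}$. The other modes are entered under the following conditions. Each condition is a conjunction of constraints on single sites and edges, and so can be included in the processes.
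\begin{itemize}
\item[-] Instruction $(q,\sigma,\tau,\nm{dir},q',\sigma',\tau')$. The old mode is working, with control state $q$. Each site either keeps mark $0$ and its label, or changes its mark and label from $(1,\sigma)$ to $(0,\sigma')$, or changes them from $(0,\tau)$ to $(1,\tau')$. No child of a site with old mark $1$ has its old label in $Z(q)$. If $\nm{dir}=\nm{down}$, every site with new mark $1$ has a parent with old mark $1$. If $\nm{dir}=\nm{up}$, every site with old mark $1$ has a parent with new mark $1$.
\item[-] $\nm{split}$. The old mode is working. Labels and zero marks are kept, and each other mark independently becomes $1$ or $2$.
\item[-] $\nm{probe}_j$. No site has mark $j$. Labels and marks are kept.
\item[-] $\nm{stop}$. Labels and marks are kept.
\end{itemize}
A step into $\nm{stop}$ is always possible, so every path extends to a run. A working mode is entered only from a working mode, and with marks in $\{0,1\}$. In a working state with such marks, the formula
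\[
\nm{one}\;=\;\neg EX\,\nm{probe}_1\ \wedge\ AX\big(\nm{split}\rightarrow EX(\nm{probe}_1\vee\nm{probe}_2)\big)
\]
holds if and only if exactly one site has mark $1$. Indeed, the first conjunct says that there is at least one. If there is exactly one, every split leaves a probe enabled. If there are two, a split can give them different marks and disable both probes.

The steps between working states with exactly one mark are precisely the moves of $W$. Let $\nm{work}$ say that the mode is working. Let $\nm{acc}$ say, in addition, that its control state is $q_f$ and that the root has mark $1$. Acceptance is expressed by
\[
E\big[\,(\nm{work}\wedge\nm{one})\ \ U\ \ (\nm{acc}\wedge\nm{one})\,\big].
\]

\medskip\noindent\emph{(c).} Use the last system, with two more constraints on instructions. If $\nm{dir}=\nm{down}$, every site with old mark $1$ has a child with new mark $1$. If $\nm{dir}=\nm{up}$, every site with new mark $1$ has a child with old mark $1$. On a path each site has at most one child, so these are again constraints on sites and edges. Instructions now preserve the number of marks, and $F\,\nm{acc}$ and $EF\,\nm{acc}$ express acceptance. For reachability, reverse the processes as in (a). Let $I$ say that all labels are blank, that the root has mark $1$ and the other sites mark $0$, and that each mode is working with control state $q_f$.
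\end{proof}

We say that $\C$ \emph{expresses} a language $L$ with $g(m)$ variables, in a given case, if there are fixed $b$ and $\varphi$ with the following property. For every $m\geq 1$, some $b$-system on a graph of $\C$ has at most $g(m)$ variables, and its set has $L\cap\{0,1\}^m$ as a subfunction.

\begin{theorem}\label{thexpress}
Let $\C$ be an architecture class and $c\geq1$ an integer.
\begin{enumerate}
\item If $\C$ has unbounded tree-depth, then in all six cases it expresses every language in deterministic linear space with $O(m)$ variables.
\item If $\C$ has bounded tree-depth and unbounded vertex integrity, then in both CTL cases it expresses every such language with $O(m^{1+1/c})$ variables.
\item Under the hypothesis of (2), in the case of interleaved reachability, $\C$ expresses every language that has nondeterministic circuits of size $g(m)\geq m$ with $O(g(m)^{1+1/c})$ variables.
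\end{enumerate}
\end{theorem}

\begin{proof}
A language in linear space is decided by a one-tape machine that moves its head at every step and uses only the input cells and two end markers. We encode its symbols so that each input bit is one bit of a label.

(1) A plain walker simulates the machine on a path of $m+2$ nodes. When the machine accepts, the walker goes to the far end and returns to the root, blanking every label. It accepts and erases exactly the inputs in the language. Apply Lemmas~\ref{structure}(1) and~\ref{simulation}(a,c).

For the other two claims, take $\ell$ from Lemma~\ref{structure}(3). A \emph{name} is a vector in $\{1,\dots,a\}^c$. A hub with $3ca$ leaves can store a name in each of three \emph{fields}: entry $j$ of field $i$ is the number of its leaves whose label has colour $(i,j)$. Spare leaves, the root and the nodes between the root and the hubs are blank. The walker keeps its depth in its control state. It can put two different flags on two hubs and travel between them through the root, checking the flag on arrival. In this way it can \emph{pair off} a field of one hub with a field of the other. This means that, for each $j\leq c$, it relabels equally many leaves of entry $j$ of the two fields, one from each in turn, and stops nondeterministically.

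(2) Use $m+2$ hubs, one for each tape cell, and $a=\lceil(m+3)^{1/c}\rceil$. Give the cells distinct names. Field 1 of a hub holds the name of its cell. Field 2 holds the name of the next cell, or an unused name for the last cell. The label of a hub holds the tape symbol and tells whether the head is there.

The walker compares two fields of different hubs as follows. It pairs them off by crossing out leaves, and tests at both hubs that no uncrossed leaf of these fields remains. It then uncrosses leaves, and tests at both hubs that no crossed leaf remains. This procedure can be completed exactly when the two names are equal, and it then restores all leaves.

To move the head right, the walker guesses another hub and compares its field 1 with field 2 of the current hub. To move left, it exchanges the roles of the fields. Only the correct guess succeeds, so the walker accepts exactly when the machine does. The tree has $O(ma)$ nodes and height $\ell+1$. Apply Lemma~\ref{simulation}(b).

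(3) Tests are not available here. We use each name only once, and let the requirement of erasing do the checking.

After inserting copy gates, the circuit is a network of $O(g(m))$ gates with at most three \emph{ports} each. Every wire joins two ports of different gates, and every port belongs to one wire. Each gate imposes a relation on the bits at its ports. An input gate requires its input bit, a nondeterministic input requires nothing, and the output gate requires $1$. The input is in the language exactly when some assignment of bits to the wires satisfies all gates.

Use one hub per gate and give the wires distinct names, so that $a=O(g(m)^{1/c})$. Field $i$ holds the name of the wire at port $i$. The label of a hub records the kind of gate, its input bit if it has one, and the status of each port. All ports are initially \emph{open}.

A plain walker proceeds in rounds. In a round it chooses two open ports of different hubs, pairs off their fields by blanking leaves, and closes both ports, recording the same guessed bit at each. Between rounds it may blank a hub whose ports are all closed with bits that satisfy its gate. It may also return to the root and enter $q_f$.

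A satisfying assignment gives an erasing computation, with one round per wire. Conversely, in an erasing computation every port is closed exactly once, and the leaves of its field can be blanked only in that round. Hence two ports closed together have the same name, and so are the two ends of a wire. The recorded bits then form a satisfying assignment. Apply Lemma~\ref{simulation}(a).
\end{proof}

\subsection{The Size of Data Structures}\label{lower}

To obtain unconditional bounds we need an easy language with large DNNFs. We use a variant of the known argument for linear codes \cite{DHJSS}.

\begin{lemma}\label{code}
There is a language $K$ in deterministic linear space such that $K\cap\{0,1\}^N$ has circuits of size $N^{1+o(1)}$ and needs DNNFs of size $2^{\Omega(N)}$.
\end{lemma}

\begin{proof}
Let $m=\lfloor N/3\rfloor$ and $r=\lfloor m/200\rfloor$. Call the first $2m$ bits of the input $a$, and the next $m$ bits $x$. Let $H$ be the $r\times m$ matrix with $H_{ij}=a_{i+j}$. The input is in $K$ if $Hx=0$ over $\mathbb{F}_2$. This can be checked in linear space. The entries of $Hx$ are coefficients of a product of two polynomials, which gives the circuit bound \cite{Scho}.

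Let $y\neq0$ be a row vector and let $a$ be random. Then $yH$ is uniformly distributed, because each entry involves a bit of $a$ that the earlier entries do not. By Hoeffding's inequality, its weight is at most $4m/9$ with probability at most $e^{-m/162}$. Since $2^re^{-m/162}<1$, we can fix $a$ so that $yH$ has weight greater than $4m/9$ for all $y\neq0$. In particular, the kernel of $H$ has $2^{m-r}$ elements.

Any set of at least $m/3$ columns has rank at least $r-1$. Otherwise, three nonzero vectors $yH$, $y'H$ and $(y+y')H$ would vanish on these columns. Every other coordinate is $1$ in at most two of them, so their total weight would be at most $4m/3$, a contradiction.

Let $R_1\times R_2$ be a nonempty balanced rectangle in the kernel, with parts of sizes $m_1$ and $m_2$ and column submatrices $H_1$ and $H_2$. Then $H_1x_1=H_2x_2$ for all $x_1\in R_1$ and $x_2\in R_2$. So $H_i$ is constant on $R_i$, and $|R_i|\leq2^{m_i-r+1}$. The rectangle has at most $2^{m-2r+2}$ elements, and at least $2^{r-2}$ rectangles are needed to cover the kernel. Since the kernel is a subfunction of $K\cap\{0,1\}^N$, the claim follows.
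\end{proof}

\begin{theorem}\label{thlower}
Let $\C$ be an architecture class, $\varepsilon>0$, and $c\geq1$ an integer. In each situation below there are fixed $b$ and $\varphi$, and arbitrarily large $b$-systems on graphs of $\C$, whose sets need
\begin{enumerate}
\item DNNFs and OBDDs of size $2^{\Omega(n)}$, in each of the six cases, if $\C$ has unbounded tree-depth;
\item DNNFs and OBDDs of size at least $2^{n^{1-\varepsilon}}$, in each case of Group B, if $\C$ has unbounded vertex integrity;
\item OBDDs of size $\Omega(n^c)$, in each case of Group B, for every $\C$.
\end{enumerate}
The bounds for OBDDs hold for every variable order.
\end{theorem}

\begin{proof}
For (1), express $K$ by Theorem~\ref{thexpress}(1). In the other claims we may then assume that the tree-depth is bounded. For (2), apply Theorem~\ref{thexpress}(2,3) to $K$, with an integer $c'\geq1/\varepsilon$. Then $n\leq N^{1+1/c'+o(1)}$, so the size $2^{\Omega(N)}$ exceeds $2^{n^{1-\varepsilon}}$ for large $N$.

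For (3), take a star with $2c$ groups of $2m$ leaves, which is in $\C$ by Lemma~\ref{structure}(2). The label of a leaf holds its group number and one input bit. Let $f$ be true if the $2c$ sums of the bits in the groups can be divided into $c$ pairs of equal numbers. A plain walker guesses a pairing of the groups. It then repeatedly blanks either one leaf with bit $0$, or one leaf with bit $1$ from each of two paired groups. It erases the labelling exactly when $f$ is true. With a final test that all leaves are blank, it accepts exactly when $f$ is true. By Lemma~\ref{simulation}(a,b), $f$ is a subfunction in each case of Group B, with $n=O(m)$.

Given any order of the input bits, take the shortest prefix in which $c$ groups have at least $m$ bits each. Call these groups \emph{early}. The other $c$ groups have more than $m$ bits each in the suffix. For every $c$-element set $A\subseteq\{1,\dots,m\}$, choose an assignment $\alpha_A$ to the prefix that gives the early groups the elements of $A$ as sums, and is zero on the other groups. Choose an assignment $\beta_A$ to the suffix in the same way, with the roles of the groups exchanged. Then $f(\alpha_A,\beta_B)$ is true exactly when $A=B$. So the $\alpha_A$ lead to $\binom{m}{c}=\Omega(n^c)$ different nodes.
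\end{proof}

Since $2^{O(n)}$ nodes always suffice, the table is now proved. We turn to arbitrary data structures, such as Boolean circuits, for which a complexity assumption is used.

\begin{theorem}\label{thgeneral}
Fix a case and an architecture class $\C$. Suppose that $\C$ has unbounded tree-depth, or that the case is in Group B and $\C$ has unbounded vertex integrity. Suppose also that, for all fixed $b$ and $\varphi$, some method with evaluation problem in $\Sigma^p_i$ represents the sets of all $b$-systems on $\C$ in size polynomial in $n$. Then:
\begin{enumerate}
\item $\mathrm{NP}\subseteq\Sigma^p_i/\poly$ if the case is interleaved reachability and the tree-depth is bounded;
\item $\mathrm{PSPACE}\subseteq\Sigma^p_i/\poly$ in all other situations.
\end{enumerate}
\end{theorem}

\begin{proof}
Every language expressed with polynomially many variables is in $\Sigma^p_i/\poly$. The advice for length $m$ consists of the representation of the set, the values of the fixed variables, and the positions of the input bits. In situation (1), Theorem~\ref{thexpress}(3) applies to every language in NP. In situation (2), Theorem~\ref{thexpress}(1,2) applies to a PSPACE-complete language in linear space, which exists by padding.
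\end{proof}

\begin{corollary}
Assume $\mathrm{NP}\not\subseteq\mathrm{P}/\poly$. For every case and every architecture class $\C$, the following are equivalent:
\begin{enumerate}
\item for all fixed $b$ and $\varphi$, the sets of the $b$-systems on $\C$ have polynomial size in some representation with polynomial-time evaluation;
\item for all fixed $b$ and $\varphi$, they have OBDDs of polynomial size;
\item $\C$ has bounded tree-depth (Group A) or bounded vertex integrity (Group B).
\end{enumerate}
The equivalence of (2) and (3) holds without the assumption.
\end{corollary}

\begin{proof}
Theorems~\ref{thupper} and~\ref{thlower} show that (2) and (3) are equivalent. Clearly (2) implies (1), and (1) implies (3) by Theorem~\ref{thgeneral} with $i=0$.
\end{proof}

The first conclusion of Theorem~\ref{thgeneral} has content only for $i=0$. We do not know whether NP can be replaced there by PSPACE.

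\subsection{The Dependence on the Depth}\label{constant}

The two compositions have the same boundary for LTL, but the constants differ greatly. This already happens for the formula $F\,p$, where $p$ is a variable. For fixed $b$, let $\kappa_{\rm syn}(d)$ be the supremum of
\[
\frac{\text{size of the smallest OBDD for }\Legal(M,F\,p)}{n}
\]
over all synchronous $b$-systems $M$ on graphs of tree-depth at most $d$. Define $\kappa_{\rm int}(d)$ in the same way for interleaved systems. Both are finite by Theorem~\ref{thupper}.

\begin{theorem}\label{thtower}
For every sufficiently large fixed $b$ and all sufficiently large $d$,
\[
\tow(d-1)\leq\kappa_{\rm syn}(d)\leq\tow\big(d+O(\log^*d)\big).
\]
The upper bound holds for every fixed LTL formula in place of $F\,p$.
\end{theorem}

\begin{proof}
For the upper bound take $t=1$, by Lemma~\ref{sync}. Let $e_1=2\lambda$ and $e_{j+1}=2^{e_j}$. Since $2\lambda\leq2^{e_j/2}$, recurrence (\ref{classes}) gives $2c_j\leq e_j$ by induction. The claim follows from (\ref{width}) and $\log^*\lambda=O(\log^*d)$.

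For the lower bound, let $N_0=2$ and $N_{j+1}=N_j2^{N_j}$, so that $N_j\geq\tow(j+1)$. We build \emph{clocks}. A clock of order $j$ is a synchronous system on a tree with $j+1$ levels and at most $N_j$ sites, together with a starting state. It has a unique run from that state, in which a \emph{tick} bit of the root is true exactly at the times in one residue class modulo $N_j$. Starting later in the run gives any other residue. A clock of order $0$ is a single alternating bit.

Give a new site $u$ as children the roots of $N_j$ clocks of order $j$, one for each residue. Give $u$ a finite control, and give each child an additional memory \emph{cell} of constant size. The process between $u$ and a child is as follows. If the child ticks, the control and the cell are updated by a fixed function. Otherwise the cell is kept and the control is unconstrained. Exactly one child ticks at a time, so the run is unique. The site $u$ acts as a finite automaton that sweeps a circular tape of $N_j$ cells.

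To obtain a clock of order $j+1$, store a binary number on this tape, with the last cell flagged. The automaton adds one in each sweep, keeping the carry in its control, and ticks for one step after each overflow. The period is $N_j2^{N_j}$, and there are at most $1+N_j^2\leq N_{j+1}$ sites. The number of bits per site does not depend on $j$.

Using its circular tape as a queue, the automaton can instead simulate a linear-space machine for the language $K$ of Lemma~\ref{code}, on inputs of length $N_j-2$. Let it set $p$ when the machine accepts, and keep sweeping forever. Make all states initial. Then $\Legal(M,F\,p)$ has a subfunction that needs OBDDs of size $2^{\Omega(N_j)}$, while $n\leq b(1+N_j^2)$ and the tree-depth is at most $j+2$. Hence $\kappa_{\rm syn}(j+2)\geq N_j\geq\tow(j+1)$ for large $j$.
\end{proof}

For interleaved systems we use a theorem of Delpy, Muscholl and Sutre \cite[Theorem~3.2, Lemmas~3.4 and~3.5]{DMS}. In their model, every node of a rooted tree runs a copy of one finite automaton, starting from its initial state. A step is either an internal transition of one node or a pair of matching transitions of a parent and a child. The input consists of the automaton, a target state, and a number $h$ in unary. Deciding whether the root can reach the target on some tree of height at most $h$ is $\mathbf{F}_{\varepsilon_0}$-complete.

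\begin{theorem}\label{thepsilon}
For every fixed $b\geq1$, there is no ordinal $\alpha<\varepsilon_0$ such that $\kappa_{\rm int}(d)=O(F_\alpha(d))$. In particular, $\kappa_{\rm int}$ has no primitive recursive upper bound.
\end{theorem}

\begin{proof}
Take a positive instance of the problem above, whose automaton has $k$ states. Let $N$ be the least number of steps in which the root reaches the target on any tree of height at most $h$, and let $T$ be a tree that attains it. We claim that
\begin{equation}\label{steps}
N\leq\kappa_{\rm int}\big((h+1)k+2\big).
\end{equation}

Encode the state of each node of $T$ by $k$ variables, and add variables $p,f,y_1,\dots,y_m$. Every variable is a site, and all states are initial. The processes are the following:
\begin{itemize}
\item[-] for each node and each edge of $T$, one that performs the corresponding steps, but requires $f=1$ and resets $f$ to $0$;
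\item[-] for each $i$, one that changes $(y_i,f)$ from $(1,0)$ to $(0,1)$;
\item[-] one that sets $p$ to $1$ whenever the root is in the target state, and changes nothing else; it can be repeated forever.
\end{itemize}
Join two variables if they share a process. This graph is connected. Put $f$ and $p$ on top, replace each node of $T$ by a chain of its $k$ variables, and make the $y_i$ children of $f$. This gives an elimination tree with at most $(h+1)k+2$ levels.

Fix all nodes to the initial state of the automaton, and fix $p=f=0$. Every step on $T$ now uses up one $y_i$ of value $1$. The resulting subfunction of $\Legal(M,F\,p)$ is therefore $y_1+\dots+y_m\geq N$. For $m\geq N$, and in every order, its reduced OBDD has $N(m-N+1)$ inner nodes: one for each number of ones below $N$ and each number of zeros up to $m-N$. Since $n-m$ does not depend on $m$, letting $m$ grow proves (\ref{steps}).

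A computation of $N$ steps involves at most $2N$ nodes, which together with their ancestors form a tree of size $O(Nh)$. If $\kappa_{\rm int}(d)=O(F_\alpha(d))$, then by (\ref{steps}) an exhaustive search decides the problem in time elementary in the input size and in $F_\alpha((h+1)k+2)$. The problem would then lie in $\mathbf{F}_\beta$ for some $\beta<\varepsilon_0$, contradicting its $\mathbf{F}_{\varepsilon_0}$-hardness.
\end{proof}

\section{Related Works}

The results and the techniques of this paper are connected with the following lines of work.

\begin{enumerate}
\item The size of symbolic representations.
\begin{enumerate}
\item The question comes from Ferrara, Liberatore and Schaerf \cite{FLS}. The step from a hard subfunction to a bound for all data structures, in Theorem~\ref{thgeneral}, is their compilability argument in nonuniform form.
\item Ferrara, Pan and Vardi \cite{FPV} show that bounded treewidth does not lower the complexity of model checking. Our classification identifies the restrictions that do guarantee small sets of states.
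\item McMillan \cite{McM}, Aziz, Tasiran and Brayton \cite{ATB}, and Baldamus and Schneider \cite{BS} bound the OBDD of the \emph{transition relation} from the structure of the system. Beyer \cite{Bey} also gives an estimate for the reachable states, supported by case studies. Theorem~\ref{thlower} shows that no polynomial worst-case bound is possible for interleaved systems, even on trees of height two.
\end{enumerate}

\item Decision problems under structural restrictions. These works concern the time needed to decide one instance, rather than the size of a set of states.
\begin{enumerate}
\item Praveen and Lodaya \cite{PL} give a fixed-parameter algorithm for linear-time properties of 1-safe Petri nets, with the vertex cover number and the formula size as parameters.
\item Eiben, Ganian, Hamm and Korchemna \cite{EGHK} prove that reachability in deterministic synchronous networks is fixed-parameter tractable in the tree-depth.
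\item Wrochna \cite{Wro} shows that tree-depth is the boundary for the reconfiguration of homomorphisms on subgraph-closed classes. This is the closest earlier dichotomy we know of. It has no counterpart of the second boundary found here, or of the dependence on the logic and on the composition.
\end{enumerate}

\item Parameterized verification and symmetry. Simulating a machine on a line of processes, as in Theorem~\ref{thexpress}(1), is classical \cite{AK}. Counting equal components goes back to \cite{GS,ES}. Lemma~\ref{inter} applies the monotonicity argument of well-structured systems \cite{FS}. The hardness theorem of \cite{DMS} builds on the work on nested counter systems of Decker and Thoma \cite{DT} and of Balasubramanian and Schmidt \cite{BaS}. Our contribution in Theorem~\ref{thepsilon} is to turn the length of computations into the width of OBDDs.

\item Techniques for shallow trees and for lower bounds. Lemma~\ref{sync} follows the idea behind the finiteness of cores of bounded tree-depth \cite{NO}. Threshold equivalences like $\equiv_t$ are used for monadic second-order logic in \cite{GH}. The clocks of Theorem~\ref{thtower} are a version of Stockmeyer's nested counters, which are used on tree architectures in \cite{GGMW}. Lemma~\ref{code} combines the methods of \cite{BCMS} and \cite{DHJSS}.
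\end{enumerate}

\end{document}
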